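# AN EXACT TRAJECTORY-BASED SMALL-GAIN THEOREM WITH TRANSIENTS AND ITS APPLICATION TO A DELAYED CHEMOSTAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robustly forward complete systems with a robust equilibrium, in which finitely many signals obey a monotone gain inequality after a transient. The gain operator may be discontinuous, may take the value $+\infty$, and need not be of maximum or sum type. We determine the least asymptotic bound valid for all such systems and prove that it holds uniformly on bounded sets of data. This gives a small-gain condition that is necessary and sufficient for the output stability of all input-free systems with a given operator. For continuous operators in additive form, we also obtain the exact condition for global asymptotic stability of all forward complete interconnections of ordinary differential equations. The stability estimates of Karafyllis and Jiang follow, with an improved gain. As an application, we find the mortality disturbance threshold of their feedback for a delayed chemostat.

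## 1. Introduction

Small-gain theorems deduce the stability of an interconnection from estimates for its parts. The nonlinear theorem of [7], based on Input-to-State Stability (ISS) [16], has been extended to networks [4], to abstract systems [8,10,13] and to infinite networks [12,14]; see [6] for a survey. The network conditions in these works include the cyclic conditions, the strong small-gain condition and monotone bounded invertibility. Their role is to bound the solutions $x$ of $x\le y+\Gamma_0(x)$, or of $x\le \max\{y,\Gamma_0(x)\}$, in terms of $y$, where $\Gamma_0$ collects the gains. The loop must therefore be contractive from the initial time.

Many loops become contractive only later. Pairs of subsystems with this feature were treated by Teel [17], for saturated gains in the absence of finite escape times, and in [1,5], for subsystems that need not be ISS. The paper [5] includes necessity results for dissipation inequalities. The work closest to ours is that of Karafyllis and Jiang [9, Theorems 2.5 and 2.6]. They prove Input-to-Output Stability (IOS) when finite, continuous gains of maximum type satisfy the cyclic conditions inside a region that every solution eventually enters. The region must be found beforehand, and the entrance time must be bounded independently of the input.

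Here we determine exactly what a gain inequality implies when transients are allowed. Assuming robust forward completeness, we obtain:

- the optimal asymptotic bound for every monotone gain operator with values in $[0,\infty]^n$, with no absorbing region supplied and with transients that may depend on the size of the input (Theorems 2.3–2.5);
- a necessary and sufficient condition for networks of ordinary differential equations with continuous gains in additive form, which is strictly weaker than the strong small-gain condition already for two ISS subsystems (Theorem 2.6 and Example 3.1);
- explicit forms of the condition, and an improved gain under the hypotheses of [9] (Proposition 2.7 and Corollary 2.8).

Necessity always refers to the class of all systems with the given gains. We borrow several ideas. Passing to upper limits in a gain inequality is standard [4,17], and taking first a supremum over a bounded set of solutions is used in [13]. Asymptotic gains are computed from monotone operators in [15]. The passage from uniform asymptotic gains to IOS follows [2,8]. The new ingredients are the description of the possible upper limits, including infinite ones, and the constructions that realize them.

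We apply the results to the chemostat

$$\dot X=(p(t)-b-u(t)-D)X,\qquad \dot S=D(S_{in}-S)-K(S)\mu(S)X. \tag{1.1}$$

Here $X>0$ is the biomass, $S\in(0,S_{in})$ the substrate, $D$ the dilution rate and $b\ge0$ the mortality rate. The uncertain growth rate $p(t)$ lies between the minimum and the maximum of $\mu(S(\cdot))$ on $[t-r,t]$. For $u=0$ a stabilizing feedback was given in [9]; see [11] for related delay-free designs. We determine how large the disturbance $u$ can be under that feedback.

Section 2 states the results, Section 3 gives examples, Section 4 treats the chemostat and Section 5 concludes. Appendix A contains the proofs of the results of Section 2, and Appendix B defines the system-theoretic notions.

**Notations**

* $\mathbb R_+=[0,\infty)$, $\overline{\mathbb R}_+=[0,\infty]$, $a^+=\max\{a,0\}$, and $|\cdot|$ is the Euclidean norm.
* Inequalities, suprema and limits of vectors are componentwise, $x\vee y$ is the componentwise maximum, and $\sup\emptyset=0$.
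* $\mathbf 1_J$ is the indicator vector of $J\subseteq\{1,\dots,n\}$, and $\mathbf 1=(1,\dots,1)$.
* $[V]_{[a,b]}=\sup_{a\le t\le b}V(t)$ and $\|u\|_{[a,b]}=\sup_{a\le t\le b}\|u(t)\|$.
* $K_\infty$ and $KL$ are the usual comparison classes. $K^+$ consists of the positive continuous functions on $\mathbb R_+$, and $N_n$ of the continuous non-decreasing $q:\mathbb R^n_+\to\mathbb R_+$ with $q(0)=0$.

## 2. Exact Trajectory-Based Small-Gain Theorems

**Definition 2.1:** A *gain operator* is a map $\Gamma:\mathbb R^n_+\times\mathbb R_+\times\mathbb R_+\to\overline{\mathbb R}{}^n_+$ that is non-decreasing in each argument.

In $\Gamma(x,\delta,s)$, the vector $x$ measures the internal signals, $\delta$ the remaining effect of the initial condition, and $s$ the input. An infinite value means that no estimate is available.

**Definition 2.2:** A vector $v\in\overline{\mathbb R}{}^n_+$ is *sustainable at level $s$* if there is a set $J\subseteq\{j:v_j<\infty\}$ with the following property. For every $\delta>0$ there are $\varepsilon>0$ and a non-decreasing curve $x:\mathbb R_+\to\mathbb R^n_+$ such that $\lim_{\theta\to\infty}x(\theta)=v$, $x_j\equiv v_j$ for $j\in J$, and

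$$x(\theta)+\varepsilon\mathbf 1_J\le\Gamma\big(x(\theta)+\delta\mathbf 1_J,\delta,s\big)\quad\text{for all }\theta\ge0. \tag{2.1}$$

The curves may have jumps. If they can be chosen continuous, $v$ is *continuously sustainable*. We write $G(s)$ for the supremum of the sustainable vectors and $G^c(s)$ for the supremum of the continuously sustainable ones.

Clearly $0\le G^c\le G$. If $v$ is finite and $\Gamma$ is continuous, sustainability means $v\le\Gamma(v,0,s)$. In general, $J$ records the components that approach their limit from above.

Let $\mathcal F$ be a family of functions $V:[0,t_V]\to\mathbb R^n_+$, let $s\ge0$, and consider the following hypotheses.

**(F1)** *For each $T$, the values $V(t)$ with $V\in\mathcal F$ and $t\le\min\{T,t_V\}$ form a bounded set.*

**(F2)** *For all $\tau\ge0$ and $\delta>0$ there is $T\ge\tau$ such that $V(t)\le\Gamma([V]_{[\tau,t]},\delta,s)$ whenever $V\in\mathcal F$ and $T\le t\le t_V$.*

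**Theorem 2.3 (Upper Limits Are Sustainable):** *Under (F1) and (F2), the vector*

$$v=\limsup_{t\to\infty}\ \sup\{V(t):V\in\mathcal F,\ t_V\ge t\}$$

*is sustainable at level $s$, so $v\le G(s)$. If all $V\in\mathcal F$ are continuous, then $v$ is continuously sustainable, so $v\le G^c(s)$.*

Next, let $\Sigma$ be a control system with output $Y$ that is robustly forward complete (RFC) and has $0$ as a robust equilibrium point (see Appendix B). A solution has *size $R$ at time $t$* if $t_0$, $\|x_0\|$ and $\|u\|_{[t_0,t]}$ are all at most $R$. Let $q\in N_n$, and attach to each solution a function $V:[t_0,\infty)\to\mathbb R^n_+$ such that the following hold.

**(S1)** *For all $R$ and $T$, the values $V(t)$ of solutions of size $R$ at times $t\le t_0+T$ form a bounded set.*

**(S2)** *For all $R,\tau\ge0$ and $\delta>0$ there is $T\ge\tau$ such that every solution of size $R$ at a time $t\ge t_0+T$ satisfies*

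$$V(t)\le\Gamma\big([V]_{[t_0+\tau,t]},\delta,\|u\|_{[t_0,t]}\big),\qquad \|Y(t)\|\le q(V(t)). \tag{2.2}$$

**Discussion of Hypotheses (S1), (S2):** Suppose that $V$ and a scalar $L\ge0$ are functions of time, state and input that are bounded on bounded sets, and that $\|Y\|\le q(V)$. Suppose also that, for some $\sigma\in KL$ and all sampling times $\tau\le t$,

$$V(t)\le\Gamma\big([V]_{[\tau,t]},\sigma(L(\tau),t-\tau),\|u\|_{[t_0,t]}\big). \tag{2.3}$$

Then RFC gives (S1) and (S2). The maximum and additive forms of the ISS estimate are instances of (2.3). Hypothesis (S2) asks less, since it imposes nothing during a transient whose length may depend on the size of the input.

**Theorem 2.4 (Small-Gain Result for IOS):** *Let $\Sigma$ be as above. Suppose that $G(s)$ is finite and $q(G(s))\le\gamma(s)$ for all $s\ge0$, where $\gamma\in N_1$. If all $V$ are continuous, $G^c$ may replace $G$ throughout.*

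**(a)** *There are $\sigma\in KL$ and $\beta\in K^+$ such that every solution satisfies, for all $t\ge t_0$,*

$$\|Y(t)\|\le\sigma\Big(\beta(t_0)\big(\|x_0\|+\|u\|_{[t_0,t]}\big),t-t_0\Big)+\gamma\big(\|u\|_{[t_0,t]}\big).$$

*For an input-free system, the condition $G(0)=0$ alone implies robust global asymptotic output stability (RGAOS).*

**(b)** *If $\Sigma$ is periodic, one can take $\beta\equiv1$, and $\Sigma$ is uniformly IOS (UIOS).*

**(c)** *In general, $\Sigma$ is IOS if and only if there are $a,\eta\in K_\infty$ and $c\in K^+$ with*

$$\|Y(t)\|\le\max\{a(c(t_0)\|x_0\|),\eta(\|u\|_{[t_0,t]})\}$$

*along all solutions. In that case $\max\{\eta,\gamma\}$ is an IOS gain.*

The bounds $G$ and $G^c$ cannot be lowered for any gain operator.

**Theorem 2.5 (Converse):** *Let $v$ be sustainable at level $s$. There is a time-invariant planar system, with the constant inputs $0$ and $s$, that is RFC, has a robust equilibrium at $0$, satisfies (S1) and (S2) with $q=|\cdot|$, and has a solution with $u\equiv s$ along which $V(t)\to v$ and $Y(t)\to v$. If $v$ is continuously sustainable, all $V$ can be taken continuous. If $\Gamma(x,\delta,s)\ge\delta\mathbf 1$ for all $x,\delta$, the system also satisfies (2.3), with $L$ the norm of the state.*

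*Consequently, $G(0)=0$ is necessary and sufficient for all input-free systems $\Sigma$ as above to be RGAOS. Among systems with continuous $V$, the exact condition is $G^c(0)=0$.*

The system in Theorem 2.5 has a specially designed output. In additive form, necessity persists for smooth interconnections measured by the norms of their states. Let $\Gamma_0:\mathbb R^n_+\to\overline{\mathbb R}{}^n_+$ be continuous and non-decreasing, with $\Gamma_0(0)=0$. A *$\Gamma_0$-network* consists of locally Lipschitz systems $\dot z_i=f_i(z_i,w)$, $i=1,\dots,n$, with $z_i,w_i\in\mathbb R^{n_i}$ and $w=(w_1,\dots,w_n)$, subject to two requirements. The closed loop $w=z$ is forward complete. For some $\sigma\in KL$, every solution with a continuous input satisfies, as long as it exists,

$$|z_i(t)|\le\sigma(|z_i(0)|,t)+\Gamma_{0,i}\big(\|w_1\|_{[0,t]},\dots,\|w_n\|_{[0,t]}\big). \tag{2.4}$$

**Theorem 2.6 (Exact Condition for Networks):** *For $\Gamma(x,\delta,s)=\delta\mathbf 1+\Gamma_0(x)$, the following are equivalent.*

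1. *$G^c(0)=0$.*
2. *The origin is uniformly globally asymptotically stable for the closed loop of every $\Gamma_0$-network.*
3. *All closed-loop solutions of every $\Gamma_0$-network with $C^\infty$ right-hand sides tend to zero.*

The next result computes $G$ for three classes of operators.

**Proposition 2.7:**

**(a)** *Let $\Gamma(x,\delta,s)=\delta\mathbf 1\vee\Gamma_0(x)\vee\zeta(s)$, where $\Gamma_{0,i}(x)=\max_j\gamma_{ij}(x_j)$. Assume that the $\gamma_{ij}:\overline{\mathbb R}_+\to\overline{\mathbb R}_+$ are continuous and non-decreasing, that $\zeta:\mathbb R_+\to\mathbb R_+^n$ is non-decreasing, and that all of them vanish at $0$. Then each of $G(0)=0$ and $G^c(0)=0$ is equivalent to*

$$x\not\le\Gamma_0(x)\quad\text{for all }x\in\mathbb R^n_+\setminus\{0\}. \tag{2.5}$$

*Under (2.5), $G(s)=G^c(s)=Q(\zeta(s))$, where $Q(x)=x\vee\Gamma_0(x)\vee\dots\vee\Gamma_0^{(n-1)}(x)$ and superscripts denote iterates.*

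**(b)** *If $\Gamma(x,\delta,s)=\delta\mathbf 1+\Gamma_0(x,s)$ with $\Gamma_0$ non-decreasing, then*

$$G(s)=\lim_{\delta\downarrow0}\ \sup Z_\delta,\qquad Z_\delta=\{x\in\mathbb R^n_+:x\le\delta\mathbf 1+\Gamma_0(x,s)\}.$$

**(c)** *Identify $\overline{\mathbb R}_+$ with $[0,1]$ by $x\mapsto x/(1+x)$. If $\Gamma$ is semialgebraic, then $G=G^c$ is semialgebraic. For rational defining coefficients, the condition $G(0)=0$ is decidable.*

For finite gains, (2.5) is the familiar equivalent form of the cyclic small-gain conditions. Part (a) shows that it remains the exact condition when gains may be infinite.

Finally, we return to [9, Theorem 2.5], where $\Gamma_0$ is as in (a), finite on $\mathbb R^n_+$, and satisfies (2.5). The hypotheses there provide functions $\sigma\in KL$, $\nu,c\in K^+$, $a,\eta,\zeta,g^u,p^u\in N_1$ and $p,q\in N_n$. For each solution they also provide a sampling time $\xi\le t_0+a(\|x_0\|)+c(t_0)$ and locally bounded signals $V,L$ defined from time $\xi$ on. With $s=\|u\|_{[t_0,t]}$, one has

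$$\|Y(t)\|\le\max\{a(c(t_0)\|x_0\|),\eta(s)\}\quad\text{for }t\le\xi. \tag{2.6}$$

For $t\ge\xi$ and all sampling times $\tau\in[\xi,t]$, one has

$$V(t)\le\mathbf 1\sigma(L(\tau),t-\tau)\vee\Gamma_0([V]_{[\tau,t]})\vee\mathbf 1\zeta(s),\qquad\|Y(t)\|\le q(V(t)), \tag{2.7}$$

$$\begin{aligned}L(\xi)&\le\max\{a(c(t_0)\|x_0\|),g^u(s)\},\\ L(t)&\le\max\{\nu(t-t_0),c(t_0),a(\|x_0\|),p([V]_{[\xi,t]}),p^u(s)\}.\end{aligned} \tag{2.8}$$

The remaining inequalities assumed in [9] are used there to establish RFC.

**Corollary 2.8 (Improved Gain):** *Let $\Sigma$ be RFC, have a robust equilibrium at $0$, and satisfy the conditions just listed. For every $\rho\in K_\infty$, it is IOS with gain*

$$\gamma(s)=\max\{\eta(s),q(Q(\mathbf 1\omega(s)))\},\qquad\omega(s)=\max\{\zeta(s),\sigma(g^u(s),0),\sigma(\rho(p^u(s)),0)\}.$$

*If $c$ is bounded, it is UIOS with this gain. For bounded inputs,*

$$\limsup_{t\to\infty}\|Y(t)\|\le q\big(Q(\mathbf 1\zeta(\textstyle\sup_t\|u(t)\|))\big).$$

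**Remark:** The gain in [9] corresponds to $\rho=\mathrm{id}$ and contains two further terms in $\omega$, namely $\sigma(p(Q(\mathbf 1\zeta)),0)$ and $\sigma(p(Q(\mathbf 1\sigma(g^u,0))),0)$. The gain above does not involve $p$. The input-free estimate of [9, Theorem 2.6] follows from Theorem 2.4 on setting $V=0$ before $\xi$.

## 3. Examples and Discussions

**Example 3.1 (Two ISS systems):** Take the additive form with $\Gamma_0(x)=(\gamma_1(x_2),\gamma_2(x_1))$, where $\gamma_1,\gamma_2\in N_1$. There is no finite nonzero sustainable vector exactly when $\gamma_1(\gamma_2(\lambda))<\lambda$ for all $\lambda>0$. Assume this.

Since the gains are finite, the only other candidate is $(\infty,\infty)$, with $J=\emptyset$. Inequality (2.1) implies $\lambda\le\delta+\gamma_1(\delta+\gamma_2(\lambda))$ for $\lambda=x_1(\theta)$. Conversely, each such $\lambda$ gives the solution $(\lambda,\delta+\gamma_2(\lambda))$ of (2.1). Hence $G^c(0)=0$ if and only if, for some $\delta>0$,

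$$\delta+\gamma_1(\delta+\gamma_2(\lambda))<\lambda$$

holds for *arbitrarily large* $\lambda$. Likewise, $G(0)=0$ if and only if, for some $\delta>0$, it holds for *all sufficiently large* $\lambda$.

For $\gamma_2=\mathrm{id}$ and $\gamma_1=\mathrm{id}-h\in N_1$, with $h$ positive definite, the conditions compare as follows.

| Condition | Requirement as $\lambda\to\infty$ |
|---|---|
| Strong small-gain condition [4,7] | forces $h(\lambda)\to\infty$ |
| $G(0)=0$ | $\liminf h(\lambda)>0$ |
| $G^c(0)=0$ | $\limsup h(\lambda)>0$ |

Thus continuity of the signals changes the exact condition. ◁

**Example 3.2 (A critical saturation):** In maximum form, let $\gamma_{11}=\gamma_{22}=0$ and $\gamma_{12}(\lambda)=2\lambda/(1+\lambda)$. Let $\gamma_{21}(\lambda)=\lambda/(4-2\lambda)$ for $\lambda<2$, and $\gamma_{21}(\lambda)=\infty$ otherwise. The first estimate alone gives $V_1$ the ultimate bound $2$, where $\gamma_{21}$ is already infinite. Nevertheless $\gamma_{21}(\gamma_{12}(\lambda))=\lambda/2$, so (2.5) holds and $G(0)=0$. ◁

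**Example 3.3 (A product gain):** For $a\ge0$ and $|d_i(t)|\le1$, consider

$$\dot z_1=-z_1+\frac{a\,d_1z_2(t-r)}{1+|z_2(t-r)|},\qquad \dot z_2=-z_2+d_2\,z_1(t-r)z_2(t-r).$$

The system is RFC, because $z_1$ is bounded and the second equation is linear in $z_2$. Variation of constants from time $t_0+\tau+r$ gives (S2) for $V_i=|z_i|$, in additive form, with

$$\Gamma_0(x)=\big(ax_2/(1+x_2),\ x_1x_2\big).$$

If $a+\delta<1$, then $x\in Z_\delta$ implies $x_2\le\delta/(1-a-\delta)$ and $x_1\le\delta+ax_2$. So $G(0)=0$ for $a<1$, and the output $z(t)$ is uniformly RGAOS for every delay.

For every $a$, the unbounded family $x=(1,\theta)$ satisfies $x\le\mathbf 1\vee\Gamma_0(x)$. The bounded invertibility conditions of [12,14] therefore fail.

For $a=1$, the iteration $x\mapsto\Gamma_0(x)$ is still globally asymptotically stable: after one step $x_2$ is non-increasing and $x_1$ stays below a constant less than $1$. However, $(1,\theta)\in Z_\delta$ for $\theta\ge1/\delta$, so $(1,\infty)$ is continuously sustainable. By Theorem 2.6, some smooth network with these gains is not globally attractive. Stability of the gain iteration is thus not sufficient. ◁

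**Example 3.4 (Polynomial gains):** In additive form, let $\Gamma_0$ be polynomial, with nonnegative coefficients and $\Gamma_0(0)=0$. Draw an arc $j\to i$ when $\Gamma_{0,i}$ depends on $x_j$. Then $G(0)=0$ if and only if both of the following hold:

- the Jacobian $A$ of $\Gamma_0$ at $0$ has spectral radius less than $1$;
- for each strongly connected component $C$, the functions $\Gamma_{0,i}$, $i\in C$, are affine in $x_C=(x_j)_{j\in C}$.

For sufficiency, treat the components in topological order. If the variables upstream of $C$ tend to zero uniformly on $Z_\delta$ as $\delta\to0$, then $x_C\le(A_{CC}+o(1))x_C+o(1)$ on $Z_\delta$. Hence $x_C\to0$ as well.

If the first condition fails, a Perron vector satisfies $x\le Ax\le\Gamma_0(x)$. Suppose the second fails at $i\in C$, and let $J$ be the complement of $C$. Given $\delta$, choose $c\in(0,1]$ with $\Gamma_{0,j}(y)\ge cy_k$ for all arcs $k\to j$ and all $y\ge\delta\mathbf 1$. Put $x_j=0$ on $J$ and $x_j=c^{l(j)}\theta$ on $C$, where $l(j)$ is the graph distance from $i$ to $j$. For large $\theta$ this curve satisfies (2.1) with $\varepsilon=\delta$, since $\Gamma_{0,i}(x+\delta\mathbf 1_J)$ grows at least quadratically in $\theta$. ◁

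## 4. A Delayed Chemostat with Uncertain Mortality

In (1.1), let $\mu$ and $K$ be Lipschitz on $[0,S_{in}]$, with $K>0$, $\mu(0)=0$ and $\mu(S)>0$ for $S>0$. Let $S_s\in(0,S_{in})$ and $D_s,X_s>0$ satisfy

$$\mu(S_s)=D_s+b,\qquad K(S_s)\mu(S_s)X_s=D_s(S_{in}-S_s).$$

The feedback of [9] is $D=k(S)X+\ell(S)$, where

$$k(S)=\frac{K(S)\mu(S)}{S_{in}-\min\{S,S_s\}},\qquad \ell(S)=\frac{aD_s(S_s-S)^+}{S_{in}-\min\{S,S_s\}}. \tag{4.1}$$

We assume $m:=\min_{[S_s,S_{in}]}\mu-b>0$, which is equivalent to hypothesis (H) of [9]. Note that $m\le D_s$. Unlike [9, Theorem 4.1], the next result places no upper bound on $a$.

**Theorem 4.1:** *Consider (1.1) with the feedback (4.1), for any $a>0$ and $r\ge0$.*

**(a)** *Let $0\le s<m$. For all $R,\varepsilon>0$ there is $T$ such that every solution with $|\ln(X(0)/X_s)|\le R$ and $|u|\le s$ satisfies*

$$|S(t)-S_s|\le\varepsilon,\qquad\Big|\ln\frac{X(t)}{X_s}\Big|\le\varepsilon+\ln\frac{D_s}{D_s-s}\qquad\text{for }t\ge T.$$

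*The last term cannot be lowered.*

**(b)** *If $s>m$, some solution with $u\equiv s$ has $X(t)\to0$.*

**Proof:** In closed loop,

$$\dot S=aD_s(S_s-S)\ \text{ if }S\le S_s,\qquad \dot S=-k(S)X(S-S_s)\ \text{ if }S\ge S_s, \tag{4.2}$$

$$\tfrac{d}{dt}\ln X=p-b-u-\ell(S)-k(S)X. \tag{4.3}$$

Thus $S$ moves monotonically towards $S_s$. On bounded time intervals, (4.3) bounds $\ln X$ from above and then from below, uniformly over the solutions in (a). So solutions are global, and (F1) holds for the restrictions to compact intervals $[0,t_V]$ of

$$V=\big((S_s-S)^+,\ (S-S_s)^+,\ |\ln(X/X_s)|\big).$$

For $x\in\mathbb R^3_+$ put $P=[S_s-x_1,S_s+x_2]\cap[0,S_{in}]$, $k^-=\min_Pk$, $k^+=\max_Pk$, and

$$\alpha^-=\min_P\mu-\max_P\ell-b-s-\delta,\qquad\alpha^+=\max_P\mu-b+s+\delta.$$

Define a gain operator by $\Gamma_1=\delta$ and

$$\Gamma_2=\begin{cases}\delta,&\delta x_3\le1,\\ \infty,&\text{otherwise,}\end{cases}\qquad\Gamma_3=\begin{cases}\max\Big\{\ln\dfrac{\alpha^+}{k^-X_s},\ \ln\dfrac{k^+X_s}{\alpha^-}\Big\},&\alpha^->0,\\ \infty,&\text{otherwise.}\end{cases}$$

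Here $\alpha^->0$ implies $k^->0$. We check (F2) with $x=[V]_{[\tau,t]}$. By (4.2), $V_1$ decays at rate $aD_s$. If $\delta x_3\le1$, then $V_2$ decays on $[\tau,t]$ at rate at least $X_se^{-1/\delta}\min_{[S_s,S_{in}]}k$.

Now let $\alpha^->0$. The interval $[\alpha^-/k^+,\alpha^+/k^-]$ contains $X_s=D_s/k(S_s)$. By (4.3), whenever $X$ is outside it at a time in $[\tau+r,t]$, $X$ moves towards it with $|\frac{d}{dt}\ln X|\ge\delta$. Hence $V_3(t)\le\Gamma_3$ once $t\ge\tau+r+V_3(\tau+r)/\delta$. Together with (F1), this proves (F2).

Let $v$ be sustainable at level $s<m$. The first component of (2.1) gives $v_1=0$. For small $\delta$, the value of $\alpha^-$ in (2.1) is then at least $(m-s)/2$, whatever $v_2$ is, so $v_3<\infty$. The second component now gives $v_2=0$. Letting $\delta\to0$ in the third gives $v_3\le\ln(D_s/(D_s-s))$. Theorem 2.3 proves the estimates in (a). The constant solution $S=S_s$, $X=X_s(1-s/D_s)$ with $u\equiv s$ attains the bound.

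For (b), choose $S_s<S'<S''<S_{in}$ and $\eta>0$ with $\mu-b-s\le-\eta$ on $[S',S'']$. Start from the constant history $S''$. As long as $S\ge S'$, we have $X(t)\le X(0)e^{-\eta t}$, and (4.2) gives $S''-S(t)\le S_{in}(\max k)X(0)/\eta$. For small $X(0)$ the substrate never reaches $S'$, so $X(t)\to0$. ◁

## 5. Conclusions

For finitely many signals and any monotone gain operator, the sustainable vectors are exactly the upper limits compatible with the gain inequality. This yields optimal asymptotic bounds and exact small-gain conditions, without a prior search for an absorbing region. Robust forward completeness remains a separate hypothesis. The converse for smooth interconnections is proved for the additive form, while for general operators the converse concerns the closed-loop inequalities (S1) and (S2).

# Appendix A: Proofs of the Results of Section 2

We use a standard majorization argument, included for completeness.

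**Lemma A.1:** *Let $\psi(T,R,h)\in\mathbb R_+$ be non-decreasing in $T,R$ and non-increasing in $h$. Suppose that $\psi(T,R,h)\to0$ as $h\to\infty$ and $\psi(T,R,0)\to0$ as $R\to0$. Then $\psi(T,R,h)\le\sigma(\beta(T)R,h)$ for some $\sigma\in KL$ and $\beta\in K^+$. If $\psi$ does not depend on $T$, one can take $\beta\equiv1$.*

**Proof:** Choose a continuous $\beta\ge1$ with $\psi(T,(1+T)/\beta(T),0)\le1/(1+T)$, and put $\varphi(R,h)=\sup_T\psi(T,R/\beta(T),h)$. For $T_1\ge R$,

$$\varphi(R,h)\le\max\{\psi(T_1,R,h),1/(1+T_1)\}.$$

So $\varphi$ is finite and has both limit properties. If $\psi$ does not depend on $T$, take $\beta\equiv1$ and $\varphi=\psi$ instead. In both cases

$$\sigma(R,h)=Re^{-h}+\int_1^2\!\!\int_0^1\varphi(\lambda R,(h-\theta)^+)\,d\theta\,d\lambda$$

is of class $KL$ and dominates $\varphi$. ◁

**Proof of Theorem 2.3:** Let $W(t)=\sup\{V(t):V\in\mathcal F,\ t_V\ge t\}$, which is locally bounded. Let $m(\tau)=\sup_{t\ge\tau}W(t)$, which decreases to $v$.

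<u>Step 1: Three types of components.</u> Let $J=\{j:m_j(\tau)>v_j\text{ for all }\tau\}$. Choose $\tau_0$ with $m_i(\tau)=v_i$ for all $i\notin J$ and $\tau\ge\tau_0$. Let $E$ consist of those $i\notin J$ such that, for every $\tau\ge\tau_0$, we have $[W_i]_{[\tau,t]}=v_i$ for some $t$. Let $I$ contain the remaining indices. Then $v$ is finite on $J\cup E$. After increasing $\tau_0$,

$$[W_i]_{[\tau,t]}<v_i\quad\text{for }i\in I,\ \tau_0\le\tau\le t. \tag{A.1}$$

<u>Step 2: The components in $J\cup E$.</u> Fix $\delta>0$ and write $\Phi(x)=\Gamma(x+\delta\mathbf 1_J,\delta,s)$. Choose $\tau\ge\tau_0$ with $m_j(\tau)\le v_j+\delta$ for $j\in J$, and take $T$ from (F2). There are $t_1\ge T$ and $\varepsilon>0$ with

$$[W_j]_{[T,t_1]}\ge v_j+\varepsilon\ \ (j\in J),\qquad[W_i]_{[T,t_1]}=v_i\ \ (i\in E). \tag{A.2}$$

Put $b_i=[W_i]_{[\tau,t_1]}$ for $i\in I$ and $b_i=v_i$ otherwise. For $V\in\mathcal F$ and $T\le t\le t_V$, let $y^V(t)$ equal $[V]_{[T,t]}$ on $I$ and $0$ elsewhere. Then $y^V(t)\le v$, and $y^V(t)\le b$ when $t\le t_1$. Moreover, $[V]_{[\tau,t]}\le(b\vee y^V(t))+\delta\mathbf 1_J$. Applying (F2) at all times in $[T,t]$ gives

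$$[V]_{[T,t]}\le\Phi\big(b\vee y^V(t)\big). \tag{A.3}$$

In particular, $[W]_{[T,t_1]}\le\Phi(b)$. By (A.2) and monotonicity, every point of

$$B=\{x\in\mathbb R^n_+:\ b\le x\le v,\ x_i\le\Phi_i(x)\text{ for }i\in I\}$$

satisfies $x+\varepsilon\mathbf 1_J\le\Phi(x)$. It remains to find a non-decreasing curve in $B$ that tends to $v$. If $I=\emptyset$, the constant curve $b=v$ works, so assume $I\ne\emptyset$.

<u>Step 3: $B$ is nonempty.</u> By (A.1), $m_i(T)=v_i>b_i$ for $i\in I$. So for each $i\in I$ some vector $y^V(t)$ has $i$-th component greater than $b_i$. Let $x^0$ be the maximum of $b$ and these finitely many vectors. Each $I$-component of $x^0$ is attained by one of the chosen vectors. Hence (A.3) and monotonicity give $x^0\in B$.

<u>Step 4: The curve.</u> If $x\in B$, then (A.3) gives $x\vee y^V(t)\in B$. Since $y^V(T)\le b$, the non-decreasing arc $t\mapsto x\vee y^V(t)$, $T\le t\le t_V$, starts at $x$. It is continuous if $V$ is continuous.

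Choose a sequence $V^k\in\mathcal F$ with $t_{V^k}\ge T$ and $\sup_ky_i^{V^k}(t_{V^k})=v_i$ for all $i\in I$. Starting at $x^0$, concatenate the corresponding arcs, each parametrized over a unit interval. The resulting curve lies in $B$ and tends to $v$. It is continuous if all $V^k$ are. ◁

**Proof of Theorem 2.4:**

<u>Step 1: Uniform asymptotic gain.</u> Fix $R,\varepsilon>0$, and choose $0=s_0<\dots<s_N=R$ with $\gamma(s_l)-\gamma(s_{l-1})\le\varepsilon$. Let $\mathcal F_l$ consist of the functions $V(t_0+\cdot)$ on $[0,t-t_0]$, for all solutions of size $R$ at time $t$ with $\|u\|_{[t_0,t]}\le s_l$. This family satisfies (F1) and (F2) at level $s_l$.

By Theorem 2.3 and the continuity of $q$, we have $q(V(t))\le\gamma(s_l)+\varepsilon$ throughout $\mathcal F_l$ once $t-t_0$ is large. Use the least $l$ with $s_l\ge\|u\|_{[t_0,t]}$. We obtain $h(R,\varepsilon)$ such that

$$\|Y(t)\|\le2\varepsilon+\gamma(\|u\|_{[t_0,t]}) \tag{A.4}$$

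for every solution of size $R$ at a time $t\ge t_0+h(R,\varepsilon)$. Without inputs, only the level $0$ is needed.

<u>Step 2: Parts (a) and (b).</u> Let $\psi(T,R,h)$ be the supremum of $(\|Y(t)\|-\gamma(\|u\|_{[t_0,t]}))^+$ over $t_0\le T$, $\|x_0\|+\|u\|_{[t_0,t]}\le R$ and $t\ge t_0+h$. By (A.4) and RFC, $\psi$ is finite and tends to $0$ as $h\to\infty$.

For $R\le1$, (A.4) bounds the terms with $t-t_0\ge h(\max\{T,1\},\varepsilon)$ by $2\varepsilon$. The other terms tend to zero uniformly as $R\to0$, by the robust equilibrium property and the continuity of the output map. Lemma A.1 gives (a).

In the periodic case it suffices to consider $t_0$ in a fixed bounded interval, so $\beta\equiv1$ is possible. UIOS then follows from $\sigma(R+s,h)\le\sigma(2R,h)+\sigma(2s,0)$.

<u>Step 3: Part (c).</u> An IOS estimate clearly implies the stated bound. Conversely, define $\psi$ as in Step 2, with $\max\{\eta,\gamma\}$ in place of $\gamma$, with $\|x_0\|\le R$, and with no restriction on $u$. Then $\psi\le A:=a(R\max_{[0,T]}c)$. Only inputs with $\|u\|_{[t_0,t]}\le\eta^{-1}(A)$ contribute, so (A.4) gives $\psi\to0$ as $h\to\infty$. Lemma A.1 completes the proof. ◁

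**Proof of Theorem 2.5:**

<u>Step 1: A signal that tends to $v$.</u> Recursively choose $\delta_k>0$, $k\ge0$, and corresponding $\varepsilon_k,x^k$ from Definition 2.2, with $\delta_{k+1}\le\min\{\varepsilon_k,\delta_k/2\}$. This inequality survives passage to a subsequence. We may therefore assume that the set $E$ of indices $i$ for which $x^k_i$ attains $v_i$ does not depend on $k$.

Discard initial parts of the curves so that $x^k(0)\to v$ and $x_i^k\equiv v_i$ for $i\in E$. Since $x_i^{k+1}(0)<v_i$ for $i\notin E$, there is $\theta_k$ with $x^k(\theta_k)\ge x^{k+1}(0)$. Set

$$W(t)=x^k(\theta_k(t-2k))+\delta_{k+1}\mathbf 1_J\quad\text{for }t\in[2k,2k+1].$$

Interpolate linearly on $[2k+1,2k+2]$, where $W$ is then non-increasing, and put $W(t)=W(0)$ for $t<0$. The signal $W$ is locally bounded and tends to $v$. It is continuous if the curves are.

Let $k\ge1$, $t\in[2k,2k+2]$ and $t'=\min\{t,2k+1\}$. Write $W(t')=x+\delta_{k+1}\mathbf 1_J$. Then $x+\delta_k\mathbf 1_J\le W(t')\vee W(2k-1)$, so (2.1) yields

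$$W(t)\le W(t')\le\Gamma\big([W]_{[t-3,t]},\delta_k,s\big). \tag{A.5}$$

The function $g(t)=\int_{t-1}^t\inf_{\tau\ge\theta}W(\tau)\,d\theta$ is continuous, satisfies $0\le g\le W$, and tends to $v$.

<u>Step 2: The system.</u> Take $\dot z_1=-z_1$, $\dot z_2=z_2$. Call a solution *active* if $u\equiv s$ and $|z_1z_2|\ge1$; this product is constant in time. Put $V=Y=0$ on inactive solutions. On active ones put

$$V=W(\ln|z_2|),\qquad Y=\min\{1,|z_1z_2|-1\}\,g(\ln|z_2|).$$

The output map is continuous and $|Y|\le|V|$. The dynamics are linear, so RFC and the robust equilibrium property hold.

On an active solution with $|z(t_0)|\le R$, we have $V(t)=W(t-t_0+c)$ with $|c|\le\ln R$. Hence (S1) holds, and (A.5) gives (S2). The active solution starting at $(2,1)$ has $V(t)\to v$ and $Y(t)\to v$.

<u>Step 3: Estimate (2.3).</u> Assume $\Gamma(x,\delta,s)\ge\delta\mathbf 1$. By time invariance it suffices to treat $\tau=t_0=0$ on active solutions. Let $e(t)=\delta_k$ if $t\ge3$ and $\ln|z_2(t)|\in[2k,2k+2)$ with $k\ge1$. Let $e(t)=|V(t)|$ otherwise. Then $V(t)\le\Gamma([V]_{[0,t]},e(t),s)$.

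The supremum of $e(t)$ over active solutions with $|z(0)|\le R$ and over $t\ge h$ is finite. It vanishes for $R<1$ and tends to $0$ as $h\to\infty$. Lemma A.1 gives $e(t)\le\sigma(|z(0)|,t)$.

The final assertion of the theorem follows from the case $s=0$ and Theorem 2.4(a). ◁

**Proof of Theorem 2.6:** Assume (1). By (2.4), the origin is an equilibrium. Forward completeness, continuous dependence and compactness give RFC and the robust equilibrium property. Restarting (2.4) gives (2.3) with $V_i=|z_i|$ and $L=|z|$. Theorem 2.4 then yields (2), and (2) implies (3).

Now let $v\ne0$ be continuously sustainable. We construct a network that violates (3).

<u>Case 1: $v$ is finite.</u> By continuity, $v\le\Gamma_0(v)$. Take the scalar subsystems

$$\dot z_i=-\big((z_i-v_i)^2+|w-v|^2\big)z_i.$$

Each $|z_i|$ is non-increasing, so the closed loop is forward complete. It has the equilibrium $z=v$.

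To check (2.4), let $M=(\|w_j\|_{[0,t]})_j$. Given $\varepsilon>0$, choose $\eta\in(0,\varepsilon]$ such that $x\ge v-\eta\mathbf 1$ implies $\Gamma_0(x)\ge v-\varepsilon\mathbf 1$. Suppose that $|z_i(t)|>2\varepsilon+\Gamma_{0,i}(M)$. Then either $M_j<v_j-\eta$ for some $j$, or $|z_i(t)|>v_i+\varepsilon$. In both cases the coefficient of $-z_i$ is at least $\eta^2$ throughout $[0,t]$. Therefore

$$(|z_i(t)|-\Gamma_{0,i}(M))^+\le\min\big\{|z_i(0)|,\ \max\{2\varepsilon,e^{-\eta^2t}|z_i(0)|\}\big\}.$$

Since $\varepsilon$ is arbitrary, Lemma A.1 gives (2.4).

<u>Case 2: $I=\{i:v_i=\infty\}$ is nonempty.</u> The sets $Z_\delta$ of Proposition 2.7(b) are closed under $\vee$. Also,

$$y\in Z_\delta,\quad y\le y'\le y+\eta\mathbf 1\quad\Longrightarrow\quad y'\in Z_{\delta+\eta}. \tag{A.6}$$

By (2.1), $x(\theta)+\delta\mathbf 1_J\in Z_{2\delta}$. Take $\delta=1/k$, discard an initial part so that $x_j\ge v_j-\delta$ outside $I$, and raise these components to $v_j+\delta$. We obtain a continuous non-decreasing curve $p^k$ in $Z_{4/k}$. Its components tend to $\infty$ on $I$ and equal $v_j+1/k$ elsewhere.

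We pass from $p^k$ to $p^{k+1}$ in three moves.

1. Follow $p^k$ to a point $a\ge p^{k+1}(0)$ with $a_i\ge k$ for $i\in I$.
2. Follow $a\vee p^{k+1}(\theta)$ until its $I$-components agree with those of $p^{k+1}(\theta)$.
3. Lower the other components linearly to reach $p^{k+1}(\theta)$.

By (A.6), these moves stay in $Z_{5/k}$. Their concatenation is a continuous curve $\tilde y$ with $|\tilde y(\theta)|\to\infty$ and $\tilde y_i(\theta)<e(\theta)+\Gamma_{0,i}(\tilde y(\theta))$ for all $i$, where $e$ is continuous, positive and tends to $0$.

For $\omega\in\mathbb R^n$ write $\bar\omega=(|\omega_1|,\dots,|\omega_n|)$. By the continuity of $\Gamma_0$, there is a smooth $\rho$ with $0<\rho\le\min\{e,1\}$ such that $|\omega-\tilde y(\theta)|\le2\rho(\theta)$ implies $\tilde y(\theta)\le e(\theta)\mathbf 1+\Gamma_0(\bar\omega)$. Choose a smooth $y$ with $|y-\tilde y|\le\rho$.

Reparametrize all these functions by the solution of $\dot\theta=(1+\theta)^{-1}(1+|y'(\theta)|^2)^{-1}$, $\theta(0)=0$. Then $\dot y(t)\to0$, the function $e_1=2e+|\dot y|$ tends to $0$, and

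$$|\omega-y(t)|\le\rho(t)\quad\Longrightarrow\quad|y_i(t)+\dot y_i(t)|\le e_1(t)+\Gamma_{0,i}(\bar\omega). \tag{A.7}$$

Take smooth functions $\chi,\lambda$ with values in $[0,1]$. Let $\chi(t)=0$ for $t\le1/2$ and $\chi(t)=1$ for $t\ge1$. Let $\lambda$ be supported in the unit ball of $\mathbb R^n$, with $\lambda(0)=1$. Define

$$F(e^{-t},\omega)=\chi(t)\,\lambda\Big(\frac{\omega-y(t)}{\rho(t)}\Big)\big(y(t)+\dot y(t)\big)\quad\text{for }t>0,$$

and $F(c,\omega)=0$ for $c\notin(0,1)$. Since $|y(t)|\to\infty$, the map $F$ vanishes near each point $(0,\omega)$, so it is $C^\infty$. It satisfies $|F(c,\omega)|\le|\omega|+1+\sup|\dot y|$. By (A.7), $|F_i(c,\omega)|\le\kappa(|c|)+\Gamma_{0,i}(\bar\omega)$ for some $\kappa\in K_\infty$.

Let $z_i=(\xi_i,c_i)$, let $\omega_j$ be the first coordinate of $w_j$, and set

$$\dot\xi_i=-\xi_i+F_i(c_i,\omega),\qquad\dot c_i=-c_i.$$

Variation of constants gives (2.4) with $\sigma(R,t)=2Re^{-t}+e^{-t/2}\kappa(R)+\kappa(Re^{-t/2})$. The closed loop has linear growth, so it is forward complete. It has the unbounded solution $\xi(t)=y(t)$, $c_i(t)=e^{-t}$, $t\ge1$. ◁

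**Proof of Proposition 2.7:**

(a) If (2.5) fails at $x$, the constant curve $x$ shows that $G^c(0)\ne0$. Now assume (2.5), and let $v$ be sustainable at level $s$, with set $J$. Take $\delta_k\to0$ and points $x^k\to v$ on the corresponding curves. Put $y^k=x^k+\delta_k\mathbf 1_J$ and $N=\{i:v_i>\zeta_i(s)\}$.

For large $k$ and $i\in N$, we have $x_i^k>\max\{\delta_k,\zeta_i(s)\}$. After passing to a subsequence, there is a map $\pi:N\to\{1,\dots,n\}$ with

$$0<x^k_i\le\gamma_{i\pi(i)}(y^k_{\pi(i)})\ \text{ for all }k,\qquad v_i\le\gamma_{i\pi(i)}(v_{\pi(i)}). \tag{A.8}$$

Suppose that $\pi$ has a cycle $C\subseteq N$, and fix $k$. Mark $i\in C$ if the sequence $i,\pi(i),\dots$ meets an infinite component of $v$ before it meets $J$. Define a finite nonzero vector $z$ by $z_i=x_i^k$ at marked indices, $z_i=v_i$ at the other indices of $C$, and $z_i=0$ outside $C$. Let $i\in C$.

- If $\pi(i)$ is unmarked, the second inequality in (A.8) gives $z_i\le v_i\le\gamma_{i\pi(i)}(z_{\pi(i)})$.
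- If $\pi(i)$ is marked, then $\pi(i)\notin J$, and $i$ is marked or lies in $J$. So $z_i=x^k_i$ and $z_{\pi(i)}=y^k_{\pi(i)}$, and the first inequality in (A.8) gives $z_i\le\gamma_{i\pi(i)}(z_{\pi(i)})$.

Thus $z\le\Gamma_0(z)$, which contradicts (2.5). Every orbit of $\pi$ therefore leaves $N$ within $n-1$ steps, and (A.8) gives $v\le Q(\zeta(s))$.

For the reverse bound, let $\Gamma_\theta$ be the componentwise minimum of $\Gamma_0$ and $\theta\mathbf 1$. Put $x(\theta)=\bigvee_{l=0}^{n-1}\Gamma_\theta^{(l)}(\zeta(s))$. This curve is finite, continuous and non-decreasing, and it tends to $Q(\zeta(s))$. It satisfies $x\le\zeta(s)\vee\Gamma_0(x)$, which implies (2.1) with $J=\emptyset$. Finally, $Q(\zeta(0))=0$.

(b) Let $v=\lim_{\delta\downarrow0}\sup Z_\delta$. Inequality (2.1) gives $x(\theta)+\delta\mathbf 1_J\in Z_{2\delta}$, so $G(s)\le v$.

Conversely, put $J=\{j:v_j<\infty\}$. Given $\delta$, choose $\delta'\in(0,\delta/2]$ with $(\sup Z_{\delta'})_j\le v_j+\delta$ on $J$. As $Z_{\delta'}$ is closed under $\vee$, it contains a non-decreasing sequence $y^k\to\sup Z_{\delta'}\ge v$. We may assume $y_j^k\ge v_j-\delta/4$ on $J$. Let $x^k$ equal $v$ on $J$ and $y^k$ elsewhere. Then $x^k\to v$ and

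$$\Gamma(x^k+\delta\mathbf 1_J,\delta,s)\ge\delta\mathbf 1+\Gamma_0(y^k,s)\ge y^k+\tfrac\delta2\mathbf 1\ge x^k+\tfrac\delta4\mathbf 1_J.$$

The step curve through the points $x^k$ shows that $v$ is sustainable.

(c) Let $A$ be the set of finite $x\le v$ that agree with $v$ on $J$ and satisfy (2.1). If a curve as in Definition 2.2 exists, then $v$ lies in the closure of $A$. Conversely, if $v$ lies in this closure, the curve selection lemma [3] gives a continuous semialgebraic curve in $A$ that tends to $v$. Its coordinates are eventually monotone, and they are non-decreasing because $x\le v$.

Both kinds of sustainability are thus equivalent to the first-order statement that, for some $J$ and every $\delta>0$, there is $\varepsilon>0$ with $v$ in the closure of $A$. Quantifier elimination [3] gives the claims. ◁

**Proof of Corollary 2.8:** Consider solutions with $t_0\le T$ and $\|x_0\|\le R$. Put $C=\max_{[0,T]}c$, $A=a(CR)$ and $M=\sigma(A,0)$. If $c$ is bounded, take $C=\sup c$ and allow every $t_0$.

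A finite $x$ with $x\le\mathbf 1w\vee\Gamma_0(x)$ is sustainable at level $w$ for the operator $\delta\mathbf 1\vee\Gamma_0(x)\vee\mathbf 1w$. By Proposition 2.7(a), it satisfies $x\le Q(\mathbf 1w)$. Hence (2.7) with $\tau=\xi$ and (2.8) give

$$[V]_{[\xi,t]}\le Q(\mathbf 1\max\{M,\omega(s)\}). \tag{A.9}$$

By (2.6) and (A.9), the excess $e(t)=(\|Y(t)\|-\gamma(s))^+$ never exceeds $\max\{A,q(Q(\mathbf 1M))\}$. This bound tends to $0$ with $R$.

Let $t\ge\xi$. If $\omega(s)\ge M$, then $e(t)=0$. Otherwise,

$$[V]_{[\xi,t]}\le Q(\mathbf 1M),\qquad\zeta(s)\le M,\qquad p^u(s)\le\rho^{-1}(A).$$

In this second case, since $\xi-t_0\le a(R)+C$, (2.8) bounds $L(\xi+h)$ uniformly for bounded $h\le t-\xi$. Apply (2.7) at a sampling time in $[\xi+\tau,\xi+\tau+r_0]$, with $r_0$ as in Appendix B. It follows that the functions $V(\xi+\cdot)$ on $[0,t-\xi]$ with $\omega(s)<M$ and $\zeta(s)\le w$ satisfy (F1) and (F2) for the operator above, at level $w$.

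Theorem 2.3 gives the uniform asymptotic bound $Q(\mathbf 1w)$. A finite grid of values $w\in[0,M]$, as in the proof of Theorem 2.4, shows that $e(t)\to0$ uniformly as $t-t_0\to\infty$. Lemma A.1 gives IOS, and UIOS when $c$ is bounded. The last assertion follows from Theorem 2.3 applied to the restrictions of a single solution, with $w=\zeta(\sup_t\|u(t)\|)$. ◁

# Appendix B: Basic Notions

We need only part of the framework of [8,9].

**Control system.** States, input values and outputs lie in normed spaces. To each initial time $t_0\ge0$, initial state $x_0$, admissible locally bounded input $u$ and admissible disturbance $d$, the system assigns a solution $\phi(t)$ and an output $Y(t)=H(t,\phi(t),u(t))$. The map $H$ is continuous and bounded on bounded sets, with $H(t,0,0)=0$. Each solution has *sampling times*, at which it can be restarted from its current state. They include $t_0$, and every interval $[t,t+r_0]$ with $t\ge t_0$ contains one, for a fixed $r_0>0$. For ordinary and delay differential equations, all times are sampling times.

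**RFC.** Solutions exist for all $t\ge t_0$, and $\|\phi(t)\|$ is uniformly bounded whenever $t_0$, $t-t_0$, $\|x_0\|$ and $\|u\|_{[t_0,t]}$ are bounded.

**Robust equilibrium point.** For each $T$, the supremum of $\|\phi(t)\|$ over $t_0\le T$, $t-t_0\le T$ and $\|x_0\|+\|u\|_{[t_0,t]}\le R$ tends to $0$ as $R\to0$.

In [9] these two properties are written with the supremum of the input over all times. By causality, the versions agree if there are no inputs, or if admissible inputs can be set to zero outside an interval. Corollary 2.8 holds with either version, since its estimates use only global existence.

**Periodic system.** There is $T_0$ such that each solution, with its input and output, is a time translate of one with $t_0\le T_0$. Time-invariant systems are included.

**IOS, UIOS and RGAOS.** An RFC system with a robust equilibrium at $0$ is IOS with gain $\gamma\in N_1$ if, for some $\sigma\in KL$ and $\beta\in K^+$, all solutions satisfy

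$$\|Y(t)\|\le\sigma(\beta(t_0)\|x_0\|,t-t_0)+\gamma(\|u\|_{[t_0,t]}).$$

It is UIOS if $\beta\equiv1$ is possible. For input-free systems these properties are called RGAOS and uniform RGAOS.
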